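# On the Complexity of Continuous States in Multistage Stochastic Mixed Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous state variables in multistage stochastic mixed integer programs are usually handled by binarization or by nonlinear cuts, such as the ReLU Lagrangian cuts of Deng and Xie. We determine what these variables cost when only boundedness and relatively complete recourse are assumed. With binary states, the problem is PSPACE-complete. We prove that with three continuous states it is NEXP-complete, even to approximate within a constant fraction of the cost range. Hence no efficient binarization exists unless PSPACE = NEXP. Unconditionally, both the number of ReLU cuts and their coefficients can be forced to be doubly exponential in the number of stages. The dimension three is sharp. With two continuous states, exact solution is still NEXP-complete, but polynomially many bits suffice for an $\varepsilon$-optimal binarization and an $\varepsilon$-exact penalty. With one continuous state, polynomially many bits suffice for an exact binarization.

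*Key words:* multistage stochastic mixed integer programming; binarization; ReLU Lagrangian cuts; computational complexity.

## 1. Introduction

This paper concerns the multistage stochastic mixed integer program (SMIP)

$$v^*=\mathcal Q_1(x_0),\qquad \mathcal Q_t(x)=\sum_{s\in[N_t]}p_{ts}Q_{ts}(x)\quad(t\in[T]),\qquad \mathcal Q_{T+1}=0, \tag{1a}$$

whose local recourse functions are

$$Q_{ts}(x)=\min_{x'\in X,\;y\in Y}\left\{c_{ts}(x',y)+\mathcal Q_{t+1}(x'):\ A^{ts}(x,x',y)\ge b^{ts}\right\}. \tag{1b}$$

Stage $t$ receives a state $x$ and observes realization $s$ with probability $p_{ts}>0$, independently of the past. It then chooses a new state $x'$ and a local decision $y$ at an affine cost. The first stage is deterministic. The state space $X\subseteq\mathbb Z^{n_1}\times\mathbb R^d$ contains $x_0$, and the number $d$ of *continuous states* is our main parameter. All data are rational and are listed stage by stage. Their encoding length is $\sigma$, so the scenario tree has $2^{O(\sigma)}$ nodes, each of probability at least $2^{-\sigma}$. Three assumptions are in force.

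**Assumption 1.** The constraints of (1b) are feasible whenever $x$ is *reachable*, that is, produced by feasible decisions in the earlier stages.

**Assumption 2.** The sets $X$ and $Y$ consist of the mixed integer points of given bounded boxes.

**Assumption 3.** There are numbers $\gamma_t$ with $\sum_t\gamma_t\le1$ such that $0\le c_{ts}\le\gamma_t$ on $X\times Y$.

Assumption 1 is relatively complete recourse. Assumption 3 is obtained by shifting and scaling the costs, and it fixes the unit in which errors are measured. No continuity of the recourse functions is assumed.

We ask whether, at this level of generality, continuous states can be handled at essentially the price of binary states, either by encoding them or by using suitable cuts.

### 1.1. Related literature

Zou et al. (2019) solve (1) with binary states by Lagrangian cuts. They treat continuous states by binary expansion, and they bound the number of bits under complete continuous recourse, which makes the recourse functions Lipschitz. Ahmed et al. (2022) use Lipschitz continuity to derive nonconvex cuts in the original space. Zhang and Sun (2022) and Füllner et al. (2024) obtain Lipschitz functions by penalizing the copy constraints. An explicitly given mixed integer program has an exact penalty with polynomially many bits (Gu et al. 2020). For the extensive form of (1), this gives only an exponential bound on the number of bits.

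Deng and Xie (2024) dispense with the Lipschitz condition. They write the copy constraints with ReLU functions, prove strong duality, and obtain tight cuts with closed-form multipliers. They also compare their approach with binarization, and they caution that binarizing continuous variables may take too many bits or lose optimality. Bansal and Küçükyavuz (2026a,b) develop these cuts for multistage problems, and Yang and Yang (2025) give a related lifting method. The iteration bounds of Zhang and Sun (2022) and Leclère (2026) are polynomial in $T$ when the dimension and the Lipschitz constant of the cuts are fixed. Leclère asks whether ReLU cuts admit uniform Lipschitz constants.

On the complexity side, discrete games against nature are PSPACE-complete (Papadimitriou 1985), even with a constant gap (Shamir 1992). Dyer and Stougie (2006) and Hanasusanto et al. (2016) study #P-hardness for two stages, and the former prove PSPACE-hardness of a multistage model with decision-dependent probabilities. These results do not separate continuous states from binary ones.

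Our hardness proofs use several earlier ideas. Fischer and Rabin (1974) showed that short formulas over the additive reals can manipulate exponentially long numbers. The closest precursor is Ivanov and de Rougemont (1999), whose additive verifier exchanges real messages and can recognize any language stored in a real constant. Our test in Section 3.2 is the halving protocol of Pietrzak (2019), run in the group $\mathbb R/\mathbb Z$. It treats errors of small order in the manner of Hoffmann et al. (2022), and we combine it with the theorem of Babai et al. (1991). Encoding constraints by distinct prime denominators appears in Wojtczak (2018). We know of no precursor of the rounding theorem in Section 4.3.

### 1.2. Summary of contributions

1) We classify the exact and the approximate solution of (1) for every $d$ (Theorem 1). The exact problem jumps from PSPACE to NEXP at $d=2$, and the approximate problem jumps at $d=3$.

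2) With a three-dimensional state and one fair coin per stage, it is NEXP-hard to distinguish $v^*=0$ from $v^*\ge0.99$ (Theorem 2). Unless PSPACE = NEXP, this excludes every polynomial-time reformulation with binary states, whatever encoding it uses.

3) We give an explicit instance with three states and three integer variables per stage on which nested decomposition needs $2^{2^{\Omega(T)}}$ ReLU cuts to improve the trivial bound (Theorem 3). Closing the gap also requires coefficients of that magnitude, so no Lipschitz constant of size $2^{\mathrm{poly}(\sigma)}$ can suffice in general.

4) We show that a binarization of polynomial size is exact for $d=1$ and $\varepsilon$-optimal for $d=2$ (Theorems 4 and 6). For $d\le2$, a penalty with polynomially many bits is also $\varepsilon$-exact. These results allow discontinuous recourse functions and any number of integer states.

**Organization.** Section 2 describes the two solution approaches and states the classification. Section 3 treats three or more continuous states, and Section 4 treats one or two. Section 5 concludes. Proofs are collected in Appendix A.

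**Notation.** We write $[k]=\{1,\dots,k\}$, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The relation $a\equiv b$ means $a-b\in\mathbb Z$. For a rational vector $x$, $\operatorname{den}(x)$ is the least positive integer $D$ for which $Dx$ is integral. Logarithms are binary. A node $i$ of the scenario tree has parent $a(i)$, stage $t(i)$ and probability $p_i$, so $\sum_ip_i=T$. The root has an artificial parent with state $x_0$. NEXP denotes nondeterministic time $2^{\mathrm{poly}}$. We use the standard polynomial bounds on the sizes of vertices and of solutions to linear systems (Schrijver 1986).

## 2. Nonlinear Cuts and Binarization

### 2.1. Preliminary: nested decomposition

A ReLU cut at $\hat x$ has the form

$$\theta\ge\theta_0+\sum_i\pi_i^+(x_i-\hat x_i)^++\sum_i\pi_i^-(x_i-\hat x_i)^-. \tag{2}$$

We identify a cut with its right-hand side. The choice $\pi_i^+=\pi_i^-=-\rho$ gives a reverse norm cut.

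**Definition 1 (Nested decomposition).** A nested decomposition method models each $\mathcal Q_t$, $t\ge2$, by the maximum $\underline{\mathcal Q}_t$ of zero and the cuts generated so far for stage $t$. At reachable states, a new cut may not exceed the function obtained from (1) by replacing $\mathcal Q_{t+1}$ with its current model. The multi-cut variant models each $Q_{ts}$ in this way and averages. The lower bound $\mathrm{LB}$ is the first-stage value computed with $\underline{\mathcal Q}_2$.

This definition places no restriction on how trial points or multipliers are selected.

In the *penalized problem* with parameter $\rho$, each stage may replace its incoming state $x$ by any copy $z\in X$ at an extra cost $\rho\|z-x\|_1$. Its optimal value is denoted by $\underline v_\rho$. Clearly $\underline v_\rho\le v^*$.

### 2.2. Fractional binarization

A dyadic grid can fail for a trivial reason, such as the constraint $3x=1$. We therefore encode both numerators and denominators.

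Suppose that a stage is feasible for a rational incoming state $x$. Fix feasible values of its integer variables and take a vertex in the remaining ones. By Cramer's rule, this gives a feasible decision with

$$\operatorname{den}(x')\le2^{\varphi}\operatorname{den}(x), \tag{3}$$

where $\varphi$ is a fixed integer-valued polynomial in $\sigma$.

**Definition 2 (Fractional binarization).** For an integer $\mu\ge\sigma$, add to stage $t$ of (1) the requirement that $x'$ be rational with $\operatorname{den}(x')\le2^{\mu+t\varphi}$. The optimal value of the resulting problem is denoted by $\overline v_\mu$. Clearly $\overline v_\mu\ge v^*$.

**Proposition 1.** *In time $\mathrm{poly}(\sigma,\mu)$, the fractional binarization can be written as an instance of (1) that has purely binary states and satisfies Assumptions 1–3.*

*Proof.* See Appendix A.1. □

### 2.3. The classification

The problem $\mathrm{Exact}(d)$ takes a rational $\tau$ and an instance with at most $d$ continuous states, and asks whether $v^*\le\tau$. The problem $\mathrm{Approx}(d)$ also takes an integer $1/\varepsilon$ in unary, and asks to distinguish $v^*\le\tau$ from $v^*>\tau+\varepsilon$. The case of integer states is the baseline, and it follows from standard techniques.

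**Proposition 2.** *$\mathrm{Exact}(0)$ belongs to PSPACE.*

*Proof.* See Appendix A.2. □

**Theorem 1.** *The complexity of (1) is as follows. The last row also holds when $d$ is part of the input.*

| Continuous states | $\mathrm{Exact}(d)$ | $\mathrm{Approx}(d)$ |
|---|---|---|
| $d\le1$ | PSPACE-complete | PSPACE-complete |
| $d=2$ | NEXP-complete | PSPACE-complete |
| $d\ge3$ | NEXP-complete | NEXP-complete |

**Corollary 1.**

(i) *Unless PSPACE = NEXP, no polynomial-time algorithm converts instances with $d=3$ into instances with integer states while changing the optimal value by at most $1/3$. Nor can one convert instances with $d=2$ without changing the optimal value.*

(ii) *Unless EXP = NEXP, no algorithm running in time $2^{\mathrm{poly}(\sigma)}$ approximates $v^*$ within $1/3$ for $d=3$.*

*Proof.* See Appendix A.3 for the theorem and the corollary. □

The time allowed in part (ii) is enough to visit every node of the scenario tree exponentially often. It is also enough to solve any instance with integer states by dynamic programming.

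## 3. Three or More Continuous States

One continuous state can store exponentially many bits. We show that a polynomial number of small stages can reliably check any one of these bits.

### 3.1. Register games

It is convenient to describe instances as games.

**Definition 3 (Register game).** A game with $d$ registers has a memory $m\in\{0,1\}^M$ and registers $u\in[0,1]^d$, all initially zero. Each round after the first begins with a public fair coin toss. The player then chooses an action in $\{0,1\}^M$ and new register values $u'\in[0,1]^d$. A Boolean circuit, given for that round, maps the memory, the coin and the action to the new memory and to $M$ linear inequalities in $(u,u')$ with $M$-bit integer coefficients. The player wins if all inequalities of all rounds hold.

A game can perform any polynomial-time test on its memory, since the circuit can output $0\ge1$. It can keep a register fixed while coins are tossed. It can also enforce a linear congruence modulo one, with the integer difference supplied in the action.

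**Lemma 1.** *A game with $d\ge1$ registers can be converted in polynomial time into an instance of (1) with $n_1=0$ and $d$ continuous states, such that $v^*$ is the least probability of losing. Every stage is feasible for every incoming state. Each stage after the first has two equally likely realizations, which differ only in the right-hand side. The only cost is a binary variable in the last stage. For $d=0$, the same holds with binary states.*

*Proof.* See Appendix A.4. □

### 3.2. The halving test

Fix integers $\beta,R\ge2$ and put $\Lambda=(R-1)!$. A *claim* $(\ell;u,f)$ consists of an integer $\ell\ge0$ and numbers $u,f\in[0,1]$. It is *true* if $\beta^\ell u\equiv f$. It is *$j$-false* if

$$\Lambda^j(\beta^\ell u-f)\notin\mathbb Z.$$

In a *halving step*, the player first writes a number $w\in[0,1]$. Then $r$ is drawn uniformly from $\{0,\dots,R-1\}$. Finally, the claim is replaced by $(\ell';u',f')$, where

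$$\ell'=\lfloor\ell/2\rfloor,\qquad u'\equiv\beta^{\ell-2\ell'}u+rw,\qquad f'\equiv w+rf. \tag{4}$$

Only the three numbers $u,f,w$ are stored while $r$ is drawn. The large coefficient $\beta^\ell$ never appears in a constraint.

**Lemma 2.** *If the claim is true, then some $w$ makes the new claim true for every $r$. If the claim is $j$-false with $j\ge1$, then for every $w$ the new claim is $(j-1)$-false for all but at most one value of $r$.*

*Proof.* See Appendix A.5. □

The player can thus write an exponentially long proof in the base-$\beta$ digits of $u$, and halving steps can check what the player later says about any digit.

**Theorem 2.** *For every constant $\eta\in(0,1)$, it is NEXP-hard to distinguish $v^*=0$ from $v^*\ge1-\eta$. This holds for instances with $n_1=0$, $d=3$ and all the properties in Lemma 1.*

*Proof.* See Appendix A.6. □

### 3.3. Lower bounds for cuts, penalties and precision

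The same test gives lower bounds that require no complexity assumption.

**Example 1.** Let $k\ge1$ and $T=k+4$. Let $\beta$ be a prime in $[2T,4T]$, and put

$$\Gamma=\beta^{2^k}.$$

The state is $(u,f,w)\in[0,1]^3$. The local variables are $z_1,z_2\in\{-1,\dots,\beta\}$ and $y\in\{0,1\}$. In stage 2 and in stages $4,\dots,k+3$, an independent uniform $r\in\{0,\dots,\beta-1\}$ is observed.

| Stage | Constraints | Cost |
|---|---|---|
| $1$ | $f'=w'=0$ | $0$ |
| $2$ | $u'=u,\ \ \beta f'=r,\ \ w'=0$ | $0$ |
| $3$ | $u'=u,\ \ f'=f$ | $0$ |
| $4,\dots,k+3$ | $u'=u+rw-z_1,\ \ f'=w+rf-z_2$ | $0$ |
| $k+4$ | $-y\le\beta u-f-z_1\le y$ | $y$ |

Every stage is feasible for every incoming state, and all coefficients are integers of absolute value at most $4T$. The stages apply $k$ halving steps, with $R=\beta$, to the claim $\Gamma u\equiv f$. ⋄

**Theorem 3.** *In Example 1, $v^*\ge1/2$ and the following statements hold.*

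(i) *Suppose that a nested decomposition method uses cuts that are concave or of the form (2). If $\mathrm{LB}>0$, then it has generated at least $\Gamma/(2\beta)$ cuts for stage 3.*

(ii) *If a nested decomposition method uses $\rho$-Lipschitz cuts of any form, then $\mathrm{LB}\le\rho/\Gamma$. Likewise, $\underline v_\rho\le\rho/\Gamma$.*

(iii) *If stage 2 is made deterministic with $r=1$, then the optimal value becomes zero. However, every policy whose first decision $u$ is rational with $\operatorname{den}(u)<\beta\Gamma$ has expected cost at least $1/2$.*

*Proof.* See Appendix A.7. □

Part (i) covers Benders, Lagrangian, reverse norm, augmented Lagrangian and ReLU cuts, however they are strengthened or normalized. For $T=14$ and $\beta=29$, the instance has about $10^{16}$ scenarios and needs more than $10^{1495}$ cuts.

## 4. One or Two Continuous States

### 4.1. One continuous state

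When $d=1$, each state in a suitable optimal policy is determined by the equations along a single path of the scenario tree. Such paths are short.

**Theorem 4.** *If $d\le1$, then $\overline v_\mu=v^*$ for some $\mu=\mathrm{poly}(\sigma)$.*

*Proof.* See Appendix A.8. □

### 4.2. Two continuous states: exact solution

With two registers, a number can be split into two summands before a coin selects one of them. Repeated splitting imposes a single equation on exponentially many scenarios.

**Theorem 5.** *It is NEXP-hard to decide whether $v^*=0$. This holds for instances with $n_1=0$, $d=2$ and all the properties in Lemma 1.*

*Proof.* See Appendix A.9. □

### 4.3. Two continuous states: approximate solution

In the construction for Theorem 5, a player can confine the loss to one scenario. The next theorem shows that no construction with two states can make exponential precision worth more than $\varepsilon$.

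**Theorem 6.** *Let $d\le2$ and let $1/\varepsilon$ be a positive integer. There is $\mu=\mathrm{poly}(\sigma,1/\varepsilon)$ such that, with $\rho=2^\mu$,*

$$\underline v_\rho\le v^*\le\overline v_\mu\le\underline v_\rho+\varepsilon.$$

The proof summarizes the subtree below each node by a family of lines in the plane. The weight of a line bounds the probability of the scenarios that must be sacrificed if the state misses that line. In the plane, the normals of these lines stay short, whereas Example 1 produces the slope $\Gamma$. The offsets can still become exponentially long. We show that lines with long offsets have little weight.

Write a rational line as $L=\{x\in\mathbb R^2:a^\top x=z\}$, where the *normal* $a\in\mathbb Z^2$ has coprime entries. Its *height* is $h(L)=\log\operatorname{den}(z)$.

**Lemma 3.** *Let $L_1,\dots,L_m$, $m\ge2$, be distinct rational lines through a point $e$, with normals bounded entrywise by $2^H$. Give them positive weights $\nu_j$ with sum $W$. Let $L_0$ be a rational line through $e$, possibly one of them, and let $\nu^*$ be the largest weight of a line $L_j\ne L_0$. Then*

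$$(W-\nu^*)\,h(L_0)\le\sum_{j\in[m]}\nu_jh(L_j)+W\sqrt{(2H+1)\,h(L_0)}.$$

*Proof.* See Appendix A.10 for the lemma and Appendix A.11 for Theorem 6. □

It follows that doubly exponentially many cuts are never needed for a fixed accuracy when $d\le2$.

**Corollary 2.** *If $d\le2$, then some nested decomposition method reaches $\mathrm{LB}\ge v^*-2\varepsilon$ using $2^{\mathrm{poly}(\sigma,1/\varepsilon)}$ reverse norm cuts of slope $2^{\mathrm{poly}(\sigma,1/\varepsilon)}$.*

*Proof.* See Appendix A.12. □

## 5. Conclusion

Under relatively complete recourse alone, one continuous state can be binarized exactly at polynomial cost, and two can be binarized approximately. Three cannot be binarized efficiently in either sense unless PSPACE = NEXP. ReLU cuts remain tight in that case, but their number and their coefficients may have to be doubly exponential in the horizon. Lipschitz assumptions therefore exclude instances of strictly higher complexity, unless these classes coincide.

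These are worst-case statements about the exact model. Our hard instances rely on exact feasibility, and Theorem 3 shows that a very small tolerance can change the optimal value by a constant. The polynomial in Theorem 6 is far too large for practical use. It remains open which conditions weaker than complete continuous recourse guarantee polynomial precision in higher dimensions.

## References

Agrawal M, Kayal N, Saxena N (2004) PRIMES is in P. *Annals of Mathematics* 160:781–793.

Ahmed S, Cabral FG, da Costa BFP (2022) Stochastic Lipschitz dynamic programming. *Mathematical Programming* 191:755–793.

Babai L, Fortnow L, Lund C (1991) Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1:3–40.

Bansal A, Küçükyavuz S (2026a) Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. arXiv:2602.05974.

Bansal A, Küçükyavuz S (2026b) SDDmiP.jl: A software package with a provably convergent Benders algorithm for multi-stage stochastic mixed-integer programming. arXiv:2608.05567.

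Börger E, Grädel E, Gurevich Y (1997) *The Classical Decision Problem* (Springer).

Deng H, Xie W (2024) On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.

Dyer M, Stougie L (2006) Computational complexity of stochastic programming problems. *Mathematical Programming* 106:423–432.

Fischer MJ, Rabin MO (1974) Super-exponential complexity of Presburger arithmetic. *SIAM-AMS Proceedings* 7:27–41.

Füllner C, Sun XA, Rebennack S (2024) On Lipschitz regularization and Lagrangian cuts in multistage stochastic mixed-integer linear programming. Optimization Online.

Gu X, Ahmed S, Dey SS (2020) Exact augmented Lagrangian duality for mixed integer quadratic programming. *SIAM Journal on Optimization* 30:781–797.

Hanasusanto GA, Kuhn D, Wiesemann W (2016) A comment on "Computational complexity of stochastic programming problems." *Mathematical Programming* 159:557–569.

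Hoffmann C, Hubáček P, Kamath C, Klein K, Pietrzak K (2022) Practical statistically-sound proofs of exponentiation in any group. *CRYPTO 2022*.

Ingham AE (1937) On the difference between consecutive primes. *Quarterly Journal of Mathematics* 8:255–266.

Ivanov S, de Rougemont M (1999) Interactive protocols on the reals. *Computational Complexity* 8:330–345.

Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Papadimitriou CH (1985) Games against nature. *Journal of Computer and System Sciences* 31:288–301.

Pietrzak K (2019) Simple verifiable delay functions. *ITCS 2019*.

Schrijver A (1986) *Theory of Linear and Integer Programming* (Wiley).

Shamir A (1992) IP = PSPACE. *Journal of the ACM* 39:869–877.

Wojtczak D (2018) On strong NP-completeness of rational problems. *CSR 2018*.

Yang H, Yang H (2025) Globally converging algorithm for multistage stochastic mixed-integer programs via enhanced Lagrangian cuts. Optimization Online.

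Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* 196:935–985.

Zou J, Ahmed S, Sun XA (2019) Stochastic dual dynamic integer programming. *Mathematical Programming* 175:461–502.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

The new state after stage $t$ lists the binary digits of the integer states, of an integer $D\in[1,2^{\mu+t\varphi}]$, and of a vector $a\in\mathbb Z^d$. The continuous state becomes a local variable $\tilde x$ in each of the two adjacent stages, constrained by $D\tilde x=a$.

The left-hand side is a weighted sum of products of a binary variable and a bounded variable. Each product is described exactly by four linear inequalities. The costs are unchanged, and (3) shows that Assumption 1 is preserved. □

### A.2. Proof of Proposition 2

Let $g_{ts}(x,x')$ be the least stage cost of moving from $x$ to $x'$. It is either $+\infty$ or a rational of polynomial size. It can be computed in polynomial space by enumerating the integer variables. We have

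$$\mathcal Q_t(x)=\sum_sp_{ts}\min_{x'\in X}\{g_{ts}(x,x')+\mathcal Q_{t+1}(x')\}.$$

Represent finite values by unreduced fractions. Their lengths grow by at most a polynomial factor per stage, so they remain below $2^{\mathrm{poly}(\sigma)}$.

Addition, multiplication and comparison of integers take space logarithmic in their length. Hence any bit of a result can be computed in polynomial space, with the bits of the operands recomputed on demand. A minimum is found by scanning $X$ and storing only the best $x'$ so far. The recursion has depth $O(\sum_tN_t)$, so $v^*$ can be compared with $\tau$ in polynomial space. □

### A.3. Proofs of Theorem 1 and Corollary 1

The extensive form has size $2^{O(\sigma)}$. Guessing its integer variables and solving the remaining linear program shows membership in NEXP for arbitrary $d$. Theorems 2 and 5 give the NEXP-hardness statements.

By Theorems 4 and 6 and Proposition 1, both $\mathrm{Exact}(1)$ and $\mathrm{Approx}(2)$ reduce to $\mathrm{Exact}(0)$. In the second case, one tests whether $\overline v_\mu\le\tau+\varepsilon$. Proposition 2 then gives membership in PSPACE.

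Every language in PSPACE has a public-coin interactive proof with completeness one and soundness error at most $1/2$ (Shamir 1992). Such a proof is a game without registers, so $\mathrm{Approx}(0)$ is PSPACE-hard by Lemma 1. The other entries follow because $\mathrm{Approx}(d)$ reduces to $\mathrm{Exact}(d)$ and both problems become more general as $d$ grows.

The corollary follows from Theorem 2 with $\eta=1/4$, Theorem 5 and Proposition 2. □

### A.4. Proof of Lemma 1

Add a bit $\phi$ that records whether the player has lost. Let $z$ be the integer with binary digits $(m,\phi)$, and define

$$\operatorname{enc}(m,\phi,u)=(2z+u_1,u_2,\dots,u_d).$$

This map is injective because $u_1\in[0,1]$.

Use one stage per round. Its local variables are $m,u,u'$, the action, the coin, the gates of the circuit and the new flag $\phi'$. Linear inequalities describe the gates. One equation sets the coin variable equal to a random right-hand side. The outgoing state is $x'=\operatorname{enc}(m',\phi',u')$, where $m'$ is the new memory.

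Two further conditions are imposed only when $\phi'=0$, using big-$M$ coefficients of polynomial length. The first is $x=\operatorname{enc}(m,0,u)$. The second consists of the inequalities output by the circuit. These involve products of an output bit and a register, which are linearized exactly.

The choice $\phi'=1$ is always feasible. The choice $\phi'=0$ is feasible exactly when the incoming state encodes a position that is not lost and the move satisfies the inequalities. Charging $\phi'$ in the last stage proves the lemma. For $d=0$, use $(m,\phi)$ as the state. □

### A.5. Proof of Lemma 2

Put $e_1=\beta^{\ell-\ell'}u-w$ and $e_2=\beta^{\ell'}w-f$. By (4),

$$\beta^\ell u-f=\beta^{\ell'}e_1+e_2,\qquad \beta^{\ell'}u'-f'\equiv e_1+re_2.$$

If the claim is true, choose $w$ with $e_1\in\mathbb Z$. Then $e_2\in\mathbb Z$, and every new claim is true.

Now suppose that $\Lambda^{j-1}(e_1+re_2)$ is an integer for two different values of $r$. Their difference divides $\Lambda$, so $\Lambda^je_2\in\mathbb Z$. It follows that $\Lambda^je_1\in\mathbb Z$, and therefore $\Lambda^j(\beta^\ell u-f)\in\mathbb Z$. Thus the original claim is not $j$-false. □

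### A.6. Proof of Theorem 2

We use the following theorem of Babai et al. (1991). Every language in NEXP has a probabilistic polynomial-time oracle machine $V$ with two properties. On a yes-input, some oracle makes $V$ accept with probability one. On a no-input, every oracle makes $V$ accept with probability at most $1/2$.

Fix an input. We may assume that the oracle is a bit string $(\pi_0,\dots,\pi_{2^k-1})$ and that $V$ makes exactly $q$ queries. Here $k\ge2$ and $q$ are polynomially bounded, and $q$ is a power of two. Let $R$ be the least power of two with $R\ge2k$, and put

$$\beta=2\Lambda^k,\qquad I_0=\left[0,\tfrac1{2\beta}\right],\qquad I_1=\left[\tfrac1\beta,\tfrac3{2\beta}\right].$$

Since $\log\beta=O(k^2\log k)$, the following game has polynomial size. It uses three registers.

1. The player writes $u$, which stays fixed until step 4.
2. The coins of $V$ are tossed. The player supplies answers to the $q$ queries and loses unless $V$ accepts with these answers.
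3. One query is selected uniformly. If its address is $\ell$ and the supplied answer is $b$, the player must write some $f\in I_b$.
4. The claim $(\ell;u,f)$ undergoes $k$ halving steps, after which its exponent is zero. The player wins if the final registers satisfy $u\equiv f$.

*Yes-inputs.* The player takes an oracle $\pi$ that is always accepted, writes $u=\sum_i\pi_i\beta^{-i-1}$, and answers truthfully. The fractional part of $\beta^\ell u$ equals $\pi_\ell/\beta$ plus a nonnegative term of at most $1/(\beta(\beta-1))\le1/(2\beta)$. It therefore lies in $I_{\pi_\ell}$. Taking it as $f$ gives a true claim, and the player wins surely by Lemma 2.

*No-inputs.* Given any $u$, define an oracle by setting $\pi_i=1$ exactly when

$$\Lambda^k(\beta^iu-f_1)\in\mathbb Z\quad\text{for some }f_1\in I_1.$$

This oracle is fixed before the coins of $V$ are tossed.

If $b\ne\pi_\ell$ and $f\in I_b$, then $(\ell;u,f)$ is $k$-false. For $b=1$, this is the definition of $\pi_\ell=0$. For $b=0$, the contrary would give $\Lambda^k(f_1-f)\in\mathbb Z$ for some $f_1\in I_1$. But this number lies in $[1/4,3/4]$.

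With probability at least $1/2$, the machine $V$ rejects $\pi$. In that event, the player either loses in step 2 or supplies an answer that differs from $\pi$. Such an answer is selected with probability at least $1/q$. By Lemma 2, the final claim is then $0$-false with probability at least $1-k/R\ge1/2$. Hence every strategy loses with probability at least $1/(4q)$.

Finally, play the game $\lceil4q\ln(1/\eta)\rceil$ times in succession, reusing the registers and requiring a win each time. The bound above holds conditionally on any history, so the winning probability on a no-input is at most $\eta$. Lemma 1 completes the proof. □

### A.7. Proof of Theorem 3

Here $\Lambda=(\beta-1)!$ is coprime to $\beta$. For a fixed $u$, the number $\Lambda^k(\Gamma u-r/\beta)$ is therefore an integer for at most one $r\in\{0,\dots,\beta-1\}$. For all other outcomes of stage 2, the claim $(2^k;u,f)$ is $k$-false. After $k$ halving steps its exponent is one, and the last stage charges one unless it is true. By Lemma 2,

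$$v^*\ge1-\frac{k+1}{\beta}\ge\frac12.$$

Lemma 2 also gives $\mathcal Q_3(u,r/\beta,0)=0$ for every $u$ in

$$Z_r=\{(i+r/\beta)/\Gamma:\ i=0,\dots,\Gamma-1\}.$$

These states are reachable, and $Z_r$ divides $[0,1]$ into intervals of length at most $1/\Gamma$. By induction, the models in Definition 1 never exceed the true functions at reachable states. Hence every cut $g$ for stage 3 satisfies $g(u,r/\beta,0)\le0$ on $Z_r$.

Stage 3 is deterministic, so it has a single model in both variants of Definition 1. That model only increases, so validity of the cuts for stage 2 gives

$$\mathrm{LB}\le\min_{u\in[0,1]}\frac1\beta\sum_{r=0}^{\beta-1}\underline{\mathcal Q}_3(u,r/\beta,0). \tag{5}$$

(i) As a function of $u$, each $g(u,r/\beta,0)$ is concave or has at most two affine pieces. It is thus positive on a union of at most two intervals. Each interval avoids $Z_r$ and so has length at most $1/\Gamma$. If $\mathrm{LB}>0$, then (5) shows that these intervals, taken over all cuts and all $r$, cover $[0,1]$. This requires at least $\Gamma/(2\beta)$ cuts.

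(ii) Every $u$ is within $1/\Gamma$ of $Z_r$. Hence each model value in (5) is at most $\rho/\Gamma$. In the penalized problem, move the copy of $u$ to $Z_r$ in stage 3 and continue at zero cost.

(iii) The choice $u=1/(\beta\Gamma)$ makes the claim true. If $\operatorname{den}(u)<\beta\Gamma$, then $\operatorname{den}(\Gamma u)$ is coprime to $\beta$. So $\Lambda^k(\Gamma u-1/\beta)$ is not an integer, and the expected cost is at least $1-k/\beta\ge1/2$. □

### A.8. Proof of Theorem 4

Call a number *short* if its encoding length is $\mathrm{poly}(\sigma)$. Assume $d=1$. Take an optimal policy, fix all its integer variables, and let $x_i^*$ be its continuous state at node $i$.

The feasible triples (incoming state, outgoing state, cost) at node $i$ form a polytope with short vertices. Express $(x^*_{a(i)},x_i^*)$ as a convex combination of the projections of these vertices with the least average cost. A basic optimal solution uses affinely independent projections. They span a simplex $S_i\subseteq\mathbb R^2$, which is described by inequalities with short coefficients. Interpolating the costs gives an affine function $g_i$ on $S_i$. Every point of $S_i$ is feasible at cost $g_i$, and $g_i(x^*_{a(i)},x_i^*)$ is at most the original cost.

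Consequently, an optimal vertex of

$$\min\Big\{\sum_ip_i\,g_i(x_{a(i)},x_i):\ (x_{a(i)},x_i)\in S_i\ \text{ for all }i\Big\},$$

with $x_0$ treated as a constant, gives an optimal policy. The constraints that are tight at this vertex have full rank.

Join $i$ to $a(i)$ if some tight constraint has nonzero coefficients on both variables, and select one such constraint for each edge. Every tight constraint involves only one component of the resulting forest. In a component with $c$ nodes, only $c-1$ equations were selected, so some further tight constraint is independent of them. Either alone or together with the selected equation of its edge, it fixes one variable at a short value.

Every other variable of the component is obtained from this one by at most $2T$ affine maps with short coefficients. All states therefore have denominators at most $2^{\mathrm{poly}(\sigma)}$. □

### A.9. Proof of Theorem 5

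The following tiling problem is NEXP-complete (Börger et al. 1997, Section 6.1). The input consists of square tile types with side colors in $[C]$, an integer $k\ge1$ in unary, and prescribed types for an initial segment of the bottom row. The question is whether the $2^k\times2^k$ grid can be tiled so that adjacent sides have equal colors.

By Ingham (1937), the interval $(j^3,(j+1)^3)$ contains a prime for every $j$ above an absolute constant. Using the cell coordinates, number the interior edges of the grid by distinct integers $j$ of polynomial length that exceed both this constant and $C$.

A *label* of a cell consists of a permitted tile type and, for each of its interior edges $j$, a prime $P\in(j^3,(j+1)^3)$. Labels can be checked in polynomial time (Agrawal et al. 2004). The *load* of a label is the sum of the terms $\pm(\text{color})/P$ over these edges. The sign is positive for the top and right sides and negative for the other two.

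The game has registers $u_0,u_1$. In the first round, the player writes values with $u_0+u_1\equiv0$. Then $2k$ coins are tossed, one per round. After each coin $\xi$ except the last, the player writes new values with $u_0'+u_1'\equiv u_\xi$. The $2k$ coins specify a cell. After the last coin $\xi$, the player must give a label of this cell whose load is congruent to $u_\xi$.

The player can win surely if and only if the cells can be labeled with an integral total load. Indeed, summing the congruences over the tree proves necessity. Writing the fractional parts of the partial sums proves sufficiency.

A tiling gives total load zero if the two cells at each edge use the same prime. Conversely, suppose that the total load is an integer. The intervals of different edges are disjoint. If the two cells at an edge used different primes, then either prime would occur in exactly one term, with a numerator not divisible by it. The total could not then be an integer. So both cells use the same prime $P$, and for the same reason their colors agree modulo $P$. Since $P>C$, the colors are equal.

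Thus the player can win surely exactly when a tiling exists. Apply Lemma 1. □

### A.10. Proof of Lemma 3

Let $L_j$ have normal $a_j$, and put $D_j=\operatorname{den}(a_j^\top e)$ and $h_j=\log D_j$. Give each prime power $P^r$, $r\ge1$, that divides $D_0$ the mass $\log P$. The total mass is $h_0$. For any positive integer $D$, those that do not divide $D$ have mass $\log(D_0/\gcd(D_0,D))$.

Let $U_j$ be the set of these prime powers that do not divide $D_j$. Its mass is at least $h_0-h_j$, and it is empty if $L_j=L_0$.

For distinct $i,j\in[m]$, the determinant $\det(a_i,a_j)$ is nonzero, and $\det(a_i,a_j)\,a_0$ is an integer combination of $a_i$ and $a_j$. Hence $D_0$ divides $\det(a_i,a_j)\operatorname{lcm}(D_i,D_j)$. The set $U_i\cap U_j$ consists of the prime powers that do not divide this least common multiple. Its mass is therefore at most

$$\log|\det(a_i,a_j)|\le2H+1.$$

Put $S=\sum_j\nu_j\mathbf 1_{U_j}$. Since $\nu_j\le\nu^*$ whenever $U_j$ is nonempty, we have pointwise

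$$\big((S-\nu^*)^+\big)^2\le S\,(S-\nu^*)^+\le\sum_{i\ne j}\nu_i\nu_j\mathbf 1_{U_i\cap U_j}.$$

The integral of the right-hand side is at most $W^2(2H+1)$. By the Cauchy–Schwarz inequality,

$$Wh_0-\sum_j\nu_jh_j\le\int S\le\nu^*h_0+W\sqrt{(2H+1)h_0}.\qquad\square$$

### A.11. Proof of Theorem 6

Only the last inequality needs proof. We convert an optimal solution of the penalized problem into a feasible policy with small denominators. We may assume $d=2$. Distances are Euclidean, and the constants in $O(\cdot)$ are absolute.

Step 1 fixes an integer $H_0=\mathrm{poly}(\sigma,\log(1/\varepsilon))$ with $H_0\ge\sigma$ that does not depend on $\rho$. Put

$$J=\frac{15T}{\varepsilon},\quad H=C_1TH_0,\quad B=\frac{C_2HT^6}{\varepsilon^2},\quad G=C_3(B+TH),\quad \mu=C_4TJG,$$

where $C_1,\dots,C_4$ are sufficiently large integer constants, chosen in this order.

**Step 1: replacing inequalities by equations.** Take an optimal solution of the penalized problem with $\rho=2^\mu$. Its value is at most one and its costs are nonnegative. At node $i$, the copy therefore differs from the parent's state by at most

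$$1/(\rho p_i)\le2^{-(J+1)G}<1.$$

In particular, their integer coordinates agree. Fix all integer variables at their values in this solution. From now on, a state means its continuous part. Let $z_i^*$ and $x_i^*$ be the copy and the outgoing state at node $i$.

Round the stage cost at node $i$, excluding the penalty, up to a multiple of $\varepsilon/(3T)$. Let $P_i\subseteq\mathbb R^4$ be the set of pairs of incoming and outgoing states that are feasible at node $i$ at no more than this cost. It is a polytope whose vertices have size $\mathrm{poly}(\sigma,\log(1/\varepsilon))$. Write $(z_i^*,x_i^*)$ as a convex combination of at most five affinely independent vertices.

For $j\in[J]$, call node $i$ *bad* if one of these coefficients lies in $[2^{-(j+1)G},2^{-jG})$. Each node is bad for at most five values of $j$. We can thus fix $j$ so that

$$\sum_{i\text{ bad}}p_i\le5T/J=\varepsilon/3. \tag{6}$$

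Call the other nodes *good*. The root is good by (6). Put $\delta=2^{-(j+1)G}$.

At a good node, each coefficient is either less than $\delta$ or at least $2^G\delta$. Let $E_i$ be the affine hull of the vertices of the second kind. We can choose $H_0$ so that the following hold.

- **(a)** The point $(x^*_{a(i)},x_i^*)$ is within $2^{H_0}\delta$ of $E_i$.
- **(b)** Every point of $E_i$ within $2^{G-H_0}\delta$ of $(x^*_{a(i)},x_i^*)$ lies in $P_i$.
- **(c)** We have $E_i=\{(x,x'):x\in O_i,\ x'\in M_i(x)+K_i\}$. Here $O_i$ is the plane or the intersection of one or two lines, $M_i$ is an affine map of the plane, and $K_i$ is a linear subspace. All three have encoding length at most $H_0$.

To see (a) and (b), transfer the small coefficients to a vertex of the second kind. This gives a point of $E_i$ at the distance required in (a), all of whose barycentric coordinates are at least $2^G\delta$. Barycentric coordinates on $E_i$ are affine functions of polynomial size, so we may assume that they are $2^{H_0-1}$-Lipschitz. Since $G\ge2H_0$, they are nonnegative at every point considered in (b). Statement (c) follows by Gaussian elimination.

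**Step 2: the backward pass.** For each good node $i$ we construct a finite family $\mathcal F_i$ of distinct rational lines with positive weights. It is empty at a leaf, and it satisfies three invariants.

- **(I1)** Its total weight is at most $2(T-t(i))$.
- **(I2)** Each line has height at most $B$ and a normal bounded entrywise by $2^H$.
- **(I3)** Each line passes within $2^{O(H)(T-t(i)+1)}\delta$ of $x_i^*$.

Because $\delta\le2^{-G}$, the choice of $G$ ensures the following in each use below.

> **Gap principle.** A rational number with denominator at most $2^{O(B)}$ and absolute value at most $2^{O(TH)}\delta$ is zero.

By this principle, (I2) and (I3), no two lines of $\mathcal F_i$ are parallel. If there are at least two lines, then two of them meet in a point $e$ with

$$\operatorname{den}(e)\le2^{2B+2H+1}. \tag{7}$$

The distance from $e$ to $x_i^*$ exceeds the bound in (I3) by at most a factor $2^{O(H)}$. By the gap principle, every line of $\mathcal F_i$ contains $e$.

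We now specify which weighted lines node $i$ *passes up*. We also specify a nonempty affine set $F_i(x)\subseteq M_i(x)+K_i$ of responses to an incoming state $x\in O_i$.

*Case 1: every line of $\mathcal F_i$ is invariant under translation by $K_i$.* This includes $K_i=\{0\}$ and $\mathcal F_i=\emptyset$. Pass up all lines with their weights, and put $F_i(x)=M_i(x)+K_i$.

*Case 2: Case 1 fails and $K_i=\mathbb R^2$.* Pass up nothing, and let $F_i(x)$ be the intersection of the lines of $\mathcal F_i$.

*Case 3: Case 1 fails and $\dim K_i=1$.* Let $L^*$ be a heaviest line that is not parallel to $K_i$, and put $F_i(x)=(M_i(x)+K_i)\cap L^*$. If $L^*$ is the only line, pass up nothing. Otherwise pass up the single line $e+K_i$, with the total weight of $\mathcal F_i\setminus\{L^*\}$.

The *pullback* of a passed line $L$ is $\{x:M_i(x)\in L\}$, with the weight of $L$. Step 3 shows that it is a line or the whole plane. Let $\mathcal F_i'$ consist of the pullbacks that are lines, together with the lines defining $O_i$, each of the latter with weight one.

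For a good inner node $i$, form the union of $\mathcal F_c'$ over its good children $c$, with weights multiplied by $p_c/p_i$. Merge equal lines by adding their weights. Then *delete* all lines of height greater than $B$. The result is $\mathcal F_i$.

Let $\operatorname{miss}(\mathcal F,x)$ be the total weight of the lines of $\mathcal F$ that do not contain $x$. The construction gives

$$\operatorname{miss}(\mathcal F_i,x')\le\operatorname{miss}(\mathcal F_i',x)\qquad\text{for }x\in O_i,\ x'\in F_i(x). \tag{8}$$

In Case 1, the points $x'$ and $M_i(x)$ lie on the same lines. In Case 2, and in Case 3 with a single line, the left-hand side is zero. Otherwise, in Case 3, either $M_i(x)\in e+K_i$ and $x'=e$, or $x$ misses a pullback whose weight covers all lines except $L^*$.

**Step 3: verifying the invariants.** Passing from $\mathcal F_i$ to $\mathcal F_i'$ adds at most two to the total weight. This proves (I1).

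Every normal arises from a normal of some $O_i$ or $K_i$ by at most $T$ pullbacks. Write $M_i(x)=(Nx+n)/D$, with integer data bounded by $2^{O(H_0)}$. The pullback of $a^\top x'=z$ is

$$(N^\top a)^\top x=Dz-a^\top n. \tag{9}$$

Thus all normals are bounded by $2^{O(TH_0)}\le2^H$, even before division by their greatest common divisor. This proves (I2). It also shows that a pullback increases the height by at most $H$.

Let $\Delta\ge\delta$ be the bound in (I3) for node $i$. A passed line $a^\top x'=z$ is within $2^{O(H)}\Delta$ of $x_i^*$, and $a$ is orthogonal to $K_i$. By (a) and (c),

$$|a^\top M_i(x^*_{a(i)})-z|\le2^{O(H)}\Delta.$$

If $N^\top a\ne0$, the pullback is therefore a line within $2^{O(H)}\Delta$ of $x^*_{a(i)}$. If $N^\top a=0$, the right-hand side of (9) vanishes by the gap principle, since passed lines have height $O(B)$ by (I2) and (7). The pullback is then the whole plane. The lines defining $O_i$ are within $2^{H_0}\delta$ of $x^*_{a(i)}$ by (a). This proves (I3) for the parent.

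At the root, the same estimates and the gap principle give

$$\operatorname{miss}(\mathcal F'_{\mathrm{root}},x_0)=0. \tag{10}$$

**Step 4: little weight is deleted.** Let $\Phi(\mathcal F)$ be the sum of weight times height over the lines of $\mathcal F$. In Case 3, apply Lemma 3 with $L_0=e+K_i$. Here $W\le2T$, and $h(L_0)\le2B+2H+1$ by (7). The passed line thus contributes at most $\Phi(\mathcal F_i)+O(T\sqrt{HB})$. In the other cases, the passed lines contribute at most $\Phi(\mathcal F_i)$. Taking pullbacks and adding the lines of $O_i$ adds $O(TH)$. Since $B\ge H$,

$$\Phi(\mathcal F_i')\le\Phi(\mathcal F_i)+O\big(T\sqrt{HB}\big).$$

The factors $p_c/p_i$ sum to at most one. By induction, every family has $\Phi=O(T^2\sqrt{HB})$ before deletion. By Markov's inequality and the choice of $B$, the weight deleted at any node is at most

$$O\big(T^2\sqrt{H/B}\big)\le\frac{\varepsilon}{3T}. \tag{11}$$

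**Step 5: the forward pass.** Define a policy starting from $x_0$. It *gives up* at node $i$ if $i$ is bad or if the incoming state $x$ is not in $O_i$. Otherwise it rounds $x_i^*$ to a nearest point of $\delta\mathbb Z^2$ and takes as $x_i$ the orthogonal projection of that point onto $F_i(x)$.

The set $F_i(x)$ is defined by at most two independent equations with integer normals bounded by $2^H$. Each is either a line of $\mathcal F_i$ or an equation $a^\top x'=a^\top M_i(x)$ with $a$ orthogonal to $K_i$. By (I3) and (a), the point $x_i^*$ satisfies each of them up to an error of $2^{O(H)}\|x-x^*_{a(i)}\|+2^{O(TH)}\delta$. The Gram determinant of the normals is a positive integer of size at most $2^{O(H)}$. Therefore

$$\|x_i-x_i^*\|\le2^{O(H)}\|x-x^*_{a(i)}\|+2^{O(TH)}\delta,$$

$$\log\operatorname{den}(x_i)\le\log\operatorname{den}(x)+\log(1/\delta)+2B+O(H).$$

The first estimate keeps all displacements below $2^{O(TH)}\delta$. Since $(x,x_i)\in E_i$, property (b) and the choice of $G$ give $(x,x_i)\in P_i$. The decision is thus exactly feasible, and it costs at most $\varepsilon/(3T)$ more than the reference decision. The second estimate keeps all denominators below $2^\mu$.

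When the policy gives up, its incoming state is reachable. From then on it releases the integer variables and uses decisions satisfying (3), which exist by Assumption 1. The whole policy is therefore feasible for the fractional binarization.

**Step 6: the cost.** Suppose that the policy has produced $x_i$ without giving up. Let $q_i$ be the conditional probability that it later gives up at a good node. We claim that

$$q_i\le\operatorname{miss}(\mathcal F_i,x_i)+(T-t(i))\frac{\varepsilon}{3T}.$$

This is clear at a leaf. Consider a good child $c$ of $i$. If $x_i\notin O_c$, then $\operatorname{miss}(\mathcal F_c',x_i)\ge1$. Otherwise, apply the induction hypothesis and (8). In both cases, the probability conditional on reaching $c$ is at most

$$\operatorname{miss}(\mathcal F_c',x_i)+(T-t(c))\frac{\varepsilon}{3T}.$$

Bad children contribute nothing to $q_i$. Averaging over the children and using (11) proves the claim.

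By (10) and (8), the policy does not give up at the root, and $q_{\mathrm{root}}\le\varepsilon/3$. Together with (6), the probability of ever giving up is at most $2\varepsilon/3$. Such scenarios cost at most one. Every other scenario costs at most $\varepsilon/3$ more than in the reference solution, whose costs and penalties are nonnegative. Hence $\overline v_\mu\le\underline v_\rho+\varepsilon$. □

### A.12. Proof of Corollary 2

Take $\rho$ from Theorem 6, and take an $\varepsilon/(2\rho T)$-net of $X$ in the $\ell_1$-norm with $2^{\mathrm{poly}(\sigma,1/\varepsilon)}$ points. Proceed backward from stage $T$ to stage 2. Let $g_t$ be the expected value of the penalized stage problem, computed with the model already built for stage $t+1$. This function is $\rho$-Lipschitz and does not exceed its unpenalized counterpart.

For every net point $\hat x$, the cut $\theta\ge g_t(\hat x)-\rho\|x-\hat x\|_1$ is therefore valid. Together these cuts give $\underline{\mathcal Q}_t\ge g_t-\varepsilon/T$ on $X$. The errors add over the stages, so

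$$\mathrm{LB}\ge\underline v_\rho-\varepsilon\ge v^*-2\varepsilon.\qquad\square$$
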